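\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\adj}{\operatorname{adj}}
\allowdisplaybreaks

\begin{document}

\title{Two-to-One Parametrization of Copositive Polynomials\\ and Other Semialgebraic Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the cone of copositive polynomials, in any number of variables and of any degree, is the image of an orthant of the same dimension under a polynomial map for which almost every point has at most two preimages. One further polynomial inequality on the parameters makes the map almost bijective. The same holds for every proper semialgebraic cone. The number two cannot be lowered, already for quadratics in two variables.
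\end{abstract}

\section{Introduction \& Background}

A real polynomial is \emph{copositive} if it is nonnegative on the nonnegative orthant. The copositive polynomials of bounded degree form a semialgebraic convex cone, so finitely many sign conditions decide membership. To produce the members one wants something else: a single polynomial formula, with parameters in a simple domain, that reaches every member and repeats itself as little as possible.

Hong and Nance \cite{HN1} found such a formula in one variable. It maps $\R_{\ge0}^d$ onto the monic copositive polynomials of degree $d$ and is injective outside a null set. They also treated copositive $3\times3$ matrices, with a different polyhedron as the domain \cite{HN2}. In \cite{HN1} they single out two variables as the next case, and general semialgebraic sets as the wider aim.

The general results in the literature give up either the formula, the domain, or the control of repetition. Cylindrical decomposition yields bijective parametrizations, but they are piecewise and not polynomial \cite{GRS}. Semidefinite representations do not exist for nonnegative polynomials in general \cite{Sch}, or for copositive matrices of order at least five \cite{BKT}. Fernando and Ueno \cite{FU} wrote convex polytopes and many unions of simple pieces as polynomial images of a ball. Carbone and Fernando \cite{CF1} showed that every compact semialgebraic set connected by analytic paths is a Nash image of a ball. These two works are concerned with surjectivity. The closest to ours is \cite{CF2}. It obtains generically finite polynomial surjections, and Nash surjections that are bijective over most of the target, from manifolds that depend on the set. Its basic fold is $2^k$-to-one near a corner of codimension $k$.

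We keep both the polynomial formula and the orthant, and prove that two preimages are always enough.

\section{Problem}

\begin{definition}[Copositive Cone]
For $n,d\ge1$ let
\[
\mathcal C_{n,d}=\{f\in\R[x_1,\dots,x_n]:\ \deg f\le d,\ f\ge0\text{ on }\R^n_{\ge0}\}.
\]
\end{definition}

This set lies in a space of dimension $m=\binom{n+d}{d}$. As in \cite{HN2}, we do not normalize a coefficient. After homogenizing, $\mathcal C_{n,2}$ is the cone of copositive matrices of order $n+1$. Each $\mathcal C_{n,d}$ is a \emph{proper cone}: it is closed and convex, has interior points, and contains no line.

\begin{definition}[Almost Bijective]
A map between subsets of $\R^m$ is \emph{almost bijective} if it is surjective, and injective outside a null subset of its domain.
\end{definition}

We will see that $\mathcal C_{2,2}$ has no almost bijective polynomial parametrization by an orthant. The question in several variables therefore has to be quantitative.

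\begin{problem}[Main Problem]
Given a proper semialgebraic cone $C\subset\R^m$, consider polynomial maps from $\R^m_{\ge0}$ onto $C$. How small can the number of preimages of almost every point be made?
\end{problem}

\section{Main Results}

An orthant has few facets, so in general most of $\partial C$ must be produced by folding the interior of the domain. Folds tend to multiply the number of preimages where they meet. A small example shows how to avoid this.

\begin{example}[Folding a Corner]\label{ex:corner}
On a neighborhood of the quadrant, $(x,y)\mapsto(x^2,y^2)$ is four-to-one near the corner. Restrict it to the half-plane $x+y\ge0$. Its Jacobian $4xy$ is positive on the open quadrant and negative on two wedges. The wedges land on opposite sides of the diagonal, so almost every point of the quadrant has two preimages.
\end{example}

Write $J_f=\det f'$, and write $P^\circ$ for the interior of $P$.

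\begin{definition}[Folding]
Let $P\subset\R^m$ be a full-dimensional polyhedron and $K\subset\R^m$. A smooth map $f:P\to K$ is a \emph{folding} of $P$ onto $K$ if
\begin{enumerate}
\item[(i)] $f$ maps $\{y\in P:J_f(y)\ge0\}$ onto $K$;
\item[(ii)] $f$ is injective on $\{y\in P^\circ:J_f(y)>0\}$, and injective on $\{y\in P^\circ:J_f(y)<0\}$.
\end{enumerate}
The image of the last set is the \emph{overlap} of $f$.
\end{definition}

Outside the null set $f(\partial P\cup\{J_f=0\})$, a point of $K$ has two preimages if it is in the overlap and one otherwise.

\begin{theorem}[Main Result]\label{thm:main}
Let $C\subset\R^m$ be a proper semialgebraic cone, for instance $\mathcal C_{n,d}$, and let $\varepsilon>0$. There is a homogeneous polynomial map $\Phi$ which is a folding of $\R^m_{\ge0}$ onto $C$, and whose overlap meets the unit ball in a set of volume less than $\varepsilon$. In particular:
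\begin{enumerate}
\item $\Phi(\R^m_{\ge0})=C$, and almost every point of $C$ has at most two preimages;
\item $\Phi:\{t\in\R^m_{\ge0}:J_\Phi(t)\ge0\}\to C$ is almost bijective.
\end{enumerate}
\end{theorem}

The theorem also covers the cones of nonnegative forms, sums of squares, completely positive matrices and separable states. Convexity plays almost no role in its proof. Call a compact semialgebraic set a \emph{body} if it is the closure of its interior and this interior is nonempty and connected. Call a map \emph{regular} on a set if it is rational, with a denominator that has no zero on the set.

\begin{theorem}[Bodies]\label{thm:body}
For every body $K\subset\R^N$ and every $\varepsilon>0$ there is a regular folding of $[0,1]^N$ onto $K$ whose overlap has volume less than $\varepsilon$.
\end{theorem}

The number two is optimal, and the sign constraints on the parameters are essential for reaching it.

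\begin{theorem}[Optimality]\label{thm:sharp}
Let $m=\binom{n+d}{d}$.
\begin{enumerate}
\item If $d\ge2$ and $2^{n+1}-1>m$, no polynomial map $\R^m_{\ge0}\to\mathcal C_{n,d}$ is almost bijective. This includes $d=2$ with any $n\ge2$, and each $d\ge2$ with $n$ large.
\item No polynomial map from a polyhedron in $\R^3$ to the cone $\{z\ge0,\ x^4+y^4\le z^4\}$ is almost bijective.
\item If a polynomial map sends $\R^k_{\ge0}\times\R^{m-k}$ onto $\mathcal C_{n,d}$, then all points of some nonempty open set have at least $2^{m-k}$ preimages.
\end{enumerate}
\end{theorem}

The construction has four steps.
\begin{enumerate}
\item Tile a body by curved simplices (Section \ref{sec:tile}).
\item Fold a prism onto one simplex, extending Example \ref{ex:corner} to all dimensions (Section \ref{sec:simplex}).
\item Join these prisms by thin tubes that run through the singly covered parts (Section \ref{sec:chain}).
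\item Reparametrize the resulting smooth map so that it becomes regular (Section \ref{sec:rational}).
\end{enumerate}
Theorems \ref{thm:main} and \ref{thm:body} are proved in Section \ref{sec:combine}, and Theorem \ref{thm:sharp} in Section \ref{sec:sharp}.

\paragraph{Conventions.}
We use basic semialgebraic geometry as in \cite{BCR}. A \emph{Nash} map is one that is analytic and semialgebraic. Smooth and Nash maps on a closed set are understood to be defined on a neighborhood of it. Fix $N\ge2$ and put
\[
\Delta=\Big\{(u_0,\dots,u_N)\ge0:\sum u_k=1\Big\},\qquad
B=\Big\{(b_1,\dots,b_N)\ge0:\sum b_k=1\Big\}.
\]
We regard these as full-dimensional simplices in $\R^N$ and $\R^{N-1}$. The vertices of $\Delta$ are $e_0,\dots,e_N$. A \emph{prism} is a set $B\times[\alpha,\beta]$. Its \emph{slices} are the sets $B\times\{s\}$, its \emph{ends} are the slices at $\alpha$ and $\beta$, and its \emph{vertical segments} are the sets $\{b\}\times[\alpha,\beta]$.

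A map is a local diffeomorphism where its Jacobian is nonzero, so a failure of (ii) persists on open sets. When checking (ii) we may therefore ignore finitely many slices.

\section{Tiling a Body}\label{sec:tile}

\begin{definition}[Tiling]
A \emph{cell} in $\R^k$ is a Nash map $\sigma$ from a closed $k$-simplex to $\R^k$ which is injective, with nonzero Jacobian, on the interior. The image of the interior is written $\sigma^\circ$. A \emph{tiling} of $S\subset\R^k$ is a finite family of cells whose sets $\sigma^\circ$ are disjoint, lie in $S$, and cover $S$ up to a null set.
\end{definition}

The first lemma is a form of rectilinearization. We include a proof because we need disjoint pieces.

\begin{lemma}[Tilings Exist]\label{lem:tile}
Every bounded semialgebraic set $S\subset\R^k$ has a tiling.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=1$ being clear. Let $h\ne0$ be a polynomial vanishing on $\partial S$. By resolution of singularities \cite{Hir} there are a Nash manifold $X$ and a proper Nash map $\pi:X\to\R^k$ such that $\pi$ is a diffeomorphism over $\{h\neq0\}$ and $\{h\circ\pi=0\}$ is locally a finite union of smooth Nash hypersurfaces. Cover $\pi^{-1}(\overline S)$ by closed cubes $C_1,\dots,C_r$ lying in Nash charts, and put
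\[
E=\{h\circ\pi=0\}\cup\bigcup_j\partial C_j,\qquad
S_i=(\pi^{-1}(S)\cap C_i)\setminus(E\cup C_1\cup\dots\cup C_{i-1}).
\]
Each $S_i$ is a union of components of $X\setminus E$. It suffices to tile $S_i$ in its chart and compose with $\pi$.

Near any point of $C_i$, the set $E$ is contained in finitely many smooth Nash hypersurfaces through that point. Choose a direction transverse to them and to the coordinate hyperplanes. With this direction as last axis, the point has a neighborhood $V\times(\text{interval})$ in which the hypersurfaces are graphs of Nash functions on $V$. Subdivide $C_i$ into cubes so small that each lies in one such neighborhood.

Let $G$ be one of these cubes. Its facets also lie on graphs over $V$. Let $\xi_1,\dots,\xi_l$ be all the functions that have appeared. Partition the projection of $G$ to $V$ by the signs of the differences $\xi_a-\xi_b$, and tile each part by induction. Over the open image of a cell $\tau$, the set $S_i\cap G$ is, up to a null set, a union of open bands between consecutive graphs. The band between $\xi_a$ and $\xi_b$ is parametrized by
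\[
(u,t)\longmapsto\big(\tau(u),\ (1-t)\xi_a(\tau(u))+t\,\xi_b(\tau(u))\big).
\]
This map is Nash on the product of the closed simplex with $[0,1]$, and a diffeomorphism on the interior. Cutting the product into simplices finishes the proof.
\end{proof}

Let $\sigma_1,\dots,\sigma_r:\Delta\to\R^N$ tile a body $K$. Then $K=\bigcup\sigma_i(\Delta)$, by density. The set $\Sigma=\bigcup\sigma_i(\partial\Delta)$ meets no $\sigma_j^\circ$, since otherwise nearby interior points would violate injectivity or disjointness.

Our tubes will have to cross $\Sigma$, and some places will be forbidden to them. Let $\Delta^*$ be the union of the facet $u_0=0$ and all faces of codimension at least two.

We use two facts about a connected open set $O\subset\R^N$. First, it stays connected when a closed semialgebraic set of codimension at least two is removed. Second,
\begin{equation}\label{eq:conn}
\text{if $E\subset V\subset O$, with $E$ closed in $O$, $V$ open and $V\setminus E$ connected, then $O\setminus E$ is connected.}
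\end{equation}
Indeed, a splitting $O\setminus E=O_1\sqcup O_2$ with $V\setminus E\subset O_1$ would give a splitting $O=(O_1\cup V)\sqcup O_2$.

\begin{lemma}[Connected Tiling]\label{lem:conn}
Every body $K\subset\R^N$ has a tiling by orientation-preserving cells $\sigma_i:\Delta\to\R^N$ such that $K^\circ\setminus\bigcup\sigma_i(\Delta^*)$ is connected.
\end{lemma}

\begin{proof}
Start with any tiling $(\sigma_i)$. Choose a compact path in $K^\circ$ that meets every $\sigma_i^\circ$ and avoids the images of all faces of codimension at least two. Take a point $a$ of the open edge $(e_1,e_2)$ close to $e_1$, and let $a'$ be the midpoint of $[e_0,a]$. Cut $\Delta$ into three simplices by joining $e_3,\dots,e_N$ to the triangles
\[
[e_0,e_1,a],\qquad[e_0,a',e_2],\qquad[a,a',e_2].
\]
In the first, let $D=[e_1,a,e_3,\dots,e_N]$ play the role of the facet $u_0=0$. In the other two, give this role to their common facet $D'=[a',e_2,e_3,\dots,e_N]$. Restrict each $\sigma_i$ to the three simplices.

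As $a\to e_1$, the set $D$ tends to a face of codimension two. So we may assume that the path avoids all $\sigma_i(D)$. The path and the sets $\sigma_i^\circ$ then form a connected dense subset of $K^\circ\setminus\bigcup\sigma_i(D)$, which is therefore connected. Remove from it the images of all new faces of codimension at least two, obtaining a connected open set $O$.

It remains to remove the sets $\sigma_i(D')\cap O\subset\sigma_i^\circ$. The segment $[a',e_2]$ does not separate the open triangle with vertices $e_0,e_1,e_2$, so $\Delta^\circ\setminus D'$ is connected. Hence \eqref{eq:conn} applies for each $i$ in turn, with $V=\sigma_i^\circ\cap O$. Finally, exchanging $u_1$ and $u_2$ preserves $\Delta^*$ and corrects the orientation of a cell.
\end{proof}

\section{Folding onto a Simplex}\label{sec:simplex}

We now cover $\Delta$ once, and fold a thin flap back along each facet. The flaps must not overlap one another. They must also shrink to nothing at the points where tubes will enter. The set $U$ below is the room left for the tubes.

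\begin{lemma}[Simplex Folding]\label{lem:simplex}
Let $\varepsilon>0$. Let $\omega_1,\dots,\omega_l:[0,1]\to\Delta$ be continuous semialgebraic arcs with $\omega_j(0)\in\partial\Delta\setminus\Delta^*$ and $\omega_j((0,1])\subset\Delta^\circ$. There are $\delta>0$, a Nash folding $\mu$ of $Q_0=B\times[-2\delta,1+2\delta]$ onto $\Delta$, and a connected open semialgebraic set $U\subset\Delta^\circ$ with the following properties.
\begin{enumerate}
\item[(a)] $J_\mu\le0$ on $\partial Q_0$, and $J_\mu(b,s)<0$ for $s\notin[0,1]$. Wherever $J_\mu\ne0$, the value of $\mu$ is in $\Delta^\circ$.
\item[(b)] If $(b,s)\in Q_0^\circ$ and $J_\mu(b,s)<0$, then $\mu(b,s)\in U$ exactly when $s\notin[-\delta,1+\delta]$.
\item[(c)] $\Delta\setminus U$ has volume less than $\varepsilon$, and $\omega_j(\tau)\in U$ for all $j$ and all small $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the unit sphere in $\R^{N+1}$, and let $S_+$ and $S_{++}$ be its nonnegative and positive parts. Let $R_k$ change the sign of the $k$-th coordinate. Define $\sq:S\to\Delta$ by $\sq(v)=(v_0^2,\dots,v_N^2)$. Put
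\[
\lambda(u)=\rho\prod_j\|u-\omega_j(0)\|^{2e}.
\]
By Puiseux expansion we can fix the integer $e$ so large that $\lambda(\omega_j(\tau))=o(\min_k\omega_j(\tau)_k)$ as $\tau\to0$. The number $\rho>0$ will be small. For $v\in S$ and $0\le k\le N$ define
\[
g_k^\pm(v)=v_k\pm\lambda(\sq v)\,v_0v_1\cdots v_{k-1},
\]
where the product is $1$ for $k=0$. For small $\rho$, the maps $G^\pm=g^\pm/\|g^\pm\|$ are Nash diffeomorphisms of $S$ close to the identity. Directly from the definition,
\begin{equation}\label{eq:reflect}
g_k^-(w)=-g_k^+(R_kw),\qquad g_j^-(w)=g_j^+(R_kw)\quad(j>k).
\end{equation}

\emph{Sign patterns.} Suppose $g^+(v)\ge0$ and $v\notin S_+$, and let $v_k$ be the first negative coordinate. Then $g_k^+(v)\ge0$ forces $\lambda>0$ and $v_0,\dots,v_{k-1}>0$. Now $v_0\cdots v_k<0$, so $g_{k+1}^+(v)\ge0$ forces $v_{k+1}>0$, and so on. Thus
\begin{equation}\label{eq:signs}
S_+\subset\{g^+\ge0\}\subset S_+\cup\bigcup_kR_kS_{++}.
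\end{equation}
A similar induction gives $\{g^->0\}\subset S_{++}$. Hence $\Omega=\sq(\{g^->0\})$ is an open subset of $\Delta^\circ$. It is connected, because $\{g^->0\}=(G^-)^{-1}(S_{++})$. It contains every $u$ with $\min_ku_k>\lambda(u)$. So it contains $\omega_j(\tau)$ for small $\tau>0$, and the volume of $\Delta\setminus\Omega$ tends to $0$ with $\rho$.

\emph{The map.} Let $\psi(b,s)$ be the unit vector in the direction
\[
(1-s^2,\ sb_1,\ s^2b_2,\ \dots,\ s^2b_N).
\]
For $s>0$ we recover $s$, and then $b$, from $y=\psi(b,s)$ through the equation
\[
y_0=(s^{-1}-s)\,y_1+(s^{-2}-1)(y_2+\dots+y_N).
\]
Its right side has negative derivative in $s$, and runs from $+\infty$ to $0$ on $(0,1]$. So $\psi$ is a smooth embedding for $s>0$, with $\psi(B\times[0,1])=S_+$ and $\psi(B^\circ\times(0,1))=S_{++}$. It collapses the slice $s=0$ to $e_0$. Since $\psi(b,-s)=R_1\psi(b,s)$, it is an embedding with the same orientation for $s<0$. Define
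\[
v(b,s)=(G^+)^{-1}(\psi(b,s)),\qquad\mu=\sq\circ\,v.
\]
Then $J_\mu=0$ for $s=0$. For $s\ne0$ it has the sign of $v_0\cdots v_N$, up to a global sign which we remove by composing with a reflection of $B$.

\emph{The range $0\le s\le1$.} Here $v$ runs over $\{g^+\ge0\}$. By \eqref{eq:signs}, the set $\{J_\mu\ge0\}$ is mapped onto $\Delta$, and $J_\mu>0$ only if $v\in S_{++}$. In that case $g^+(v)>0$, so $(b,s)\in B^\circ\times(0,1)$, and $\mu$ determines $(b,s)$.

Now let $(b,s)\in B^\circ\times(0,1)$ have $J_\mu<0$. Then $g^+(v)>0$ and $v=R_kw$, where $w\in S_{++}$ is determined by $\mu(b,s)$. By \eqref{eq:reflect}, $k$ is the last index with $g_k^-(w)<0$. So $\mu(b,s)$ determines $k$ as well. Thus $\mu$ is injective on these points, and it maps them outside $\Omega$.

\emph{The two caps.} At $s=1$ we have $v_0=-\lambda$. This is nonzero, because no zero of $\lambda$ lies on the facet $u_0=0$. Hence $v\in R_0S_{++}$. At $s=0$ the point $v$ is close to $e_0$, so $g_0^-(v)>0$ and $v_1=-\lambda v_0<0$. Hence $v\in R_1S_{++}$. Choose $\delta$ so small that
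\[
v\in R_0S_{++}\ \text{ for }1\le s\le1+2\delta,\qquad
v\in R_1S_{++}\text{ and }g_0^-(v)>0\ \text{ for }-2\delta\le s\le0.
\]
We may assume that these two caps have disjoint images, since $u_0$ is near $0$ on the first and near $1$ on the second. On each cap, away from $s=0$, the map $\mu$ is an embedding with $J_\mu<0$. By \eqref{eq:reflect}, a point of a cap is mapped into $\Omega$ exactly when $b\in B^\circ$ and $s\ne0,1$. This proves that $\mu$ is a folding and satisfies (a).

Finally put
\[
U=\Omega\setminus\Big(\mu\big(B^\circ\times[-\delta,0)\big)\cup\mu\big(B^\circ\times(1,1+\delta]\big)\Big).
\]
Each removed set is the intersection of $\Omega$ with a compact set. Applying \eqref{eq:conn} twice, with $V$ the image of the interior of a cap, shows that $U$ is connected. Property (b) holds by construction, and (c) holds for small $\rho$ and $\delta$.
\end{proof}

\section{Chaining the Cells}\label{sec:chain}

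\begin{definition}[Tame Folding]
A folding $f$ of a prism $Q$ is \emph{tame} if $J_f\le0$ on $\partial Q$, $J_f<0$ on both ends, the set $Z=\{y\in Q:J_f(y)=0\}$ meets each vertical segment in finitely many points, and $f$ is Nash near $Z$.
\end{definition}

\begin{lemma}[Tame Foldings Exist]\label{lem:chain}
For every body $K\subset\R^N$ there is a tame folding of a prism onto $K$ whose overlap has arbitrarily small volume.
\end{lemma}

\begin{proof}
Take the tiling of Lemma \ref{lem:conn}, and a polygonal path in $K^\circ\setminus\bigcup\sigma_i(\Delta^*)$ that visits every $\sigma_i^\circ$. After a small move of its vertices, the path meets $\Sigma$ in finitely many \emph{crossing points}, none of which is a vertex or is passed twice. Number the cells $\sigma_1,\dots,\sigma_r$ in order of first visit.

On either side of a crossing point, a short piece of the path lies in some $\sigma_i^\circ$. It lifts to a semialgebraic arc in $\Delta^\circ$, which has a limit in $\partial\Delta\setminus\Delta^*$. For each $i$ apply Lemma \ref{lem:simplex} to these arcs, and put $f_i=\sigma_i\circ\mu$ and $U_i=\sigma_i(U)$. By (a), $J_{f_i}$ and $J_\mu$ have the same sign everywhere.

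Translate the variable $s$ in each $f_i$ so that the copies $I_1,\dots,I_r$ of $[-\delta,1+\delta]$ are disjoint and in increasing order. Let $I$ be the smallest interval containing them, and let $Q=B\times I$. We call the closed intervals between consecutive $I_i$ the \emph{gaps}. Let $c$ be the barycenter of $B$.

\emph{The curves.} On the gap between $I_i$ and $I_{i+1}$ choose a smooth curve $\gamma$ as follows. It agrees with $f_i(c,s)$ near the left endpoint and with $f_{i+1}(c,s)$ near the right endpoint. In between, it passes through the crossing points met between the first visits to $\sigma_i^\circ$ and $\sigma_{i+1}^\circ$, following the polygonal path near each of them. At all other interior parameters it lies in $\bigcup U_j$. This is possible by (b), (c) and the connectedness of each $U_j$.

By general position, we may assume that $\gamma$ is an immersion of the union of the gaps, and is injective apart from finitely many double points in $\bigcup U_j$ with distinct tangent lines. Double points are needed only if $N=2$. Call the parameters of crossing points and double points \emph{special}. We may take $\gamma$ to be affine near each special parameter.

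\emph{The tubes.} Choose linear maps $\nu(s):\R^{N-1}\to\R^N$, smooth in $s$, with $\det(\nu(s),\gamma'(s))<0$. We require $\nu(s)$ to equal $\partial_bf_i(c,s)$ near $I_i$ and to be constant near special parameters. This is possible because the admissible $\nu(s)$ form a bundle with connected fibers over each gap. Using cutoffs in $s$, glue the maps $f_i$ to $\gamma(s)+\nu(s)(b-c)$ in regions where the two agree to first order along $b=c$. We obtain a smooth map $\tilde f$ on $Q$. It equals $f_i$ near $B\times I_i$, is affine near special slices, and has negative Jacobian along $b=c$ over the gaps.

If $s_0$ is a crossing parameter, the distance from $\gamma(s)$ to the complement of $\bigcup U_j$ is semialgebraic and positive for $s\ne s_0$ near $s_0$. It is therefore at least $(s-s_0)^{2e}$ near $s_0$, for a large integer $e$. Let $\kappa_0$ be a smooth function on $I$ that equals $(s-s_0)^{2e}$ near each special parameter $s_0$ and is positive elsewhere. Let $\chi:I\to[0,1]$ be smooth, equal to $1$ near the copies of $[0,1]$ and to $0$ on the gaps. For small $\rho>0$ put
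\[
\kappa=\chi+\rho(1-\chi)\kappa_0,\qquad f(b,s)=\tilde f\big(c+\kappa(s)(b-c),\,s\big).
\]

Consider the points of $Q^\circ$ whose parameter is interior to a gap and not special. For small $\rho$ they have $J_f<0$. Their images lie in $\bigcup U_j$. Near the endpoints of a gap this follows from (b), near crossing parameters from the choice of $e$, and elsewhere from compactness.

Moreover $f$ is injective on these points. Indeed, $\tilde f$ is a local diffeomorphism along the compact axes of the tubes. So for small $\rho$, two points with the same image must lie near the two parameters of a double point. There the two tubes lie in narrow double cones around distinct lines, which meet only at the double point itself.

\emph{Verification.} The set $\{J_f\ge0\}$ consists of the sets $\{J_{f_i}\ge0\}$, near which $f=f_i$, and of the special slices. So it is mapped onto $K$, and $f$ is injective where $J_f>0$. By (b), the points of $Q^\circ$ over $I_i$ with $J_f<0$ are mapped injectively into $\sigma_i^\circ\setminus U_i$, which the tubes avoid. Hence $f$ is a folding. Its overlap lies in the tubes and the sets $\sigma_i^\circ\setminus U_i$, whose volumes are as small as we wish.

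Each $J_{f_i}$ is analytic and does not vanish identically on any vertical segment, so it has finitely many zeros on each. The other conditions for tameness follow from (a) and the fact that $f$ is polynomial near special slices.
\end{proof}

\section{Making the Map Rational}\label{sec:rational}

Approximating a tame folding by polynomials would move its critical values, and so would change its image. We need an approximation that is exact along the critical set. The obstacle is that a Nash function has other algebraic branches, which a rational function cannot tell apart from the given one. We move those branches out of the prism by changing the last coordinate. A local device of this kind is used in \cite[Section 4]{BKPR}.

In this section $x$ denotes affine coordinates on $B\subset\R^{N-1}$.

\begin{lemma}[Exact Approximation]\label{lem:approx}
Let $Q=B\times I$ be a prism, and let $p:Q\to\R$ and $f:Q\to\R^N$ be smooth. Suppose that $Z=\{y\in Q:p(y)=0\}$ misses the ends and meets each vertical segment in finitely many points, and that $p$ and $f$ are Nash near $Z$. Then there is a diffeomorphism $\theta(x,s)=(x,w(x,s))$ of $Q$, equal to the identity near the ends, for which there are regular maps $F$ on $Q$ satisfying
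\[
F\circ\theta=f+p\,E
\]
with $E$ smooth and arbitrarily small in $C^1(Q)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a finite algebra.} Let $\mathcal U$ be an open semialgebraic neighborhood of $Z$ on which $p$ and $f$ are Nash. Apply the Artin--Mazur theorem \cite[Theorem 8.4.4]{BCR} on each component. It gives a finitely generated $\R$-algebra $\mathcal O$ of Nash functions on $\mathcal U$, containing $x$, $s$, $p$ and the components of $f$, such that $(x,s):\operatorname{Spec}\mathcal O\to\mathbb A^N$ is \'etale at the points of $\mathcal U$. Here a point is identified with evaluation at it. In particular, the completion of $\mathcal O$ at $z\in Z$ is the ring of formal power series at $z$.

Put $R=\mathcal O/(p)$. By the hypothesis on vertical segments, $R$ is quasi-finite over $\R[x]$ at each $z\in Z$. Let $R'$ be the integral closure of $\R[x]$ in $R$. Zariski's Main Theorem \cite[Tag 00Q9]{Stacks} gives $g_z\in R'$ with $g_z(z)\ne0$ and $R'[1/g_z]=R[1/g_z]$. As $Z$ is compact, a finite sum $g=\sum g_z^2$ is positive on $Z$. Every element of $R$ is carried into $R'$ by a power of $g$. Adjoin to $\R[x]$ the element $g$ and such multiples of a finite set of generators of $R$. We obtain a subalgebra $A\subset R$ which is a finite $\R[x]$-module and satisfies $A[1/g]=R[1/g]$.

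Let $T$ be the set of complex points of $\operatorname{Spec}A$ lying over $B$. It is compact, has finite fibers over $B$, and contains $Z$. Let $W\subset\C^N$ be the set of points within a sufficiently small distance of $Z$. The elements of $\mathcal O$ extend to bounded holomorphic functions on $W$. By \'etaleness, and since $g\ne0$ near $Z$, evaluation identifies
\[
T_0=\{(x,s)\in W:\ x\in B,\ p(x,s)=0\}
\]
with an open subset of $T$. The points of $T_0$ with real $s$ are exactly those of $Z$, because $Z$ misses the ends.

\emph{Step 2: a new coordinate.} We seek $a\in A$ which is close to $s$ near $Z$ and satisfies
\begin{equation}\label{eq:avoid}
a(\xi)\notin I\qquad\text{for all }\xi\in T\setminus Z.
\end{equation}
Fix $x_0\in B$. By the Chinese remainder theorem, some $e\in A$ equals $1$ at the points of $Z$ over $x_0$ and $0$ at the other points of $T$ over $x_0$. We take $e$ to be a multiple of a high power of $g$, so that $es\in A$, and we fix a lift of $e$ to $\mathcal O$. Call $\xi\in T$ \emph{near} if $\xi\in T_0$ and $|e(\xi)-1|<1/4$. Call it \emph{far} if $\xi\notin Z$ and $|e(\xi)|<1/4$. These conditions are open and cover the fiber over $x_0$. By compactness they cover all fibers over a neighborhood of $x_0$.

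Cover $B$ by finitely many such neighborhoods, with elements $e_j$, and let $(\phi_j)$ be a continuous partition of unity with supports inside them. The set
\[
V=\{(x,s)\in W:\ x\in B,\ |e_j(x,s)-1|<1/4\text{ whenever }x\in\operatorname{supp}\phi_j\}
\]
is a neighborhood of $Z$ in $B\times\C$.

Let $\pi_\nu$ be the $\nu$-th iterate of the polynomial $3z^2-2z^3$. For $|z|\le1/4$ we have
\[
|1-\pi_\nu(1-z)|=|\pi_\nu(z)|\le(7/8)^\nu|z|.
\]
Fix a real number $L\notin I$ and set
\[
a_\nu=\sum_j\phi_{j,\nu}(x)\Big(\pi_\nu(e_j)\,s+\big(1-\pi_\nu(e_j)\big)L\Big).
\]
Here the $\phi_{j,\nu}$ are real polynomials, so close to the $\phi_j$ on $B$ that replacing them by the $\phi_j$ changes the sum by less than $1/\nu$ on $T$ and on $V$. The formula defines an element of $\mathcal O$. Its class lies in $A$, since $\pi_\nu(z)/z$ is a polynomial and $e_js\in A$.

By the estimate above, $a_\nu\to s$ uniformly on $V$, and $a_\nu$ converges uniformly on $T$ to a continuous function $a_\infty$. If $\xi$ is far for all $j$ with $\phi_j(x(\xi))>0$, then $a_\infty(\xi)=L$. Otherwise $\xi\in T_0$ and $a_\infty(\xi)=\tau s(\xi)+(1-\tau)L$ for some $\tau>0$. This number is not real unless $\xi\in Z$. So $a_\infty$ satisfies \eqref{eq:avoid}.

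Let $V'$ be the open $r$-neighborhood of $Z$ in $B\times\C$, where the $2r$-neighborhood lies in $V$. By Cauchy's estimate, $\partial_sa_\nu\to1$ uniformly on $V'$. Since $a_\nu$ is real at real points, integration from $\operatorname{Re}s$ to $s$ shows, for large $\nu$, that $a_\nu$ is not real at the nonreal points of $V'$. This gives \eqref{eq:avoid} on $T_0\cap V'$. The rest of $T$ is compact and disjoint from $Z$, so there \eqref{eq:avoid} follows from uniform convergence.

Fix a smooth cutoff $\chi$, equal to $1$ near $Z$ and supported within distance $r/2$ of $Z$. Take $a=a_\nu$ with $\nu$ large, and put $w=s+\chi\cdot(a-s)$. Then $\partial_sw>0$ on $Q$, and $w=s$ near the ends. So $\theta=(x,w)$ is a diffeomorphism of $Q$, and $w=a$ near $Z$.

\emph{Step 3: interpolation.} Let $\mathcal P$ be the polynomial ring of $\R^N$, and consider
\[
\iota:\mathcal P\to A,\qquad h\mapsto h(x,a).
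\]
This makes $A$ a finite $\mathcal P$-module. Let $y\in Q$. If $y\notin\theta(Z)$, then by \eqref{eq:avoid} no complex point of $\operatorname{Spec}A$ lies over $y$, and the localization of $A$ at $y$ is zero. If $y=\theta(z)$ with $z\in Z$, then $z$ is the only such point. The completion of $\iota$ at $y$ is then the map $h\mapsto h\circ\theta\bmod p$ on formal power series. It is surjective, with kernel generated by $p\circ\theta^{-1}$.

Completion of a Noetherian local ring is faithfully flat, and this has two consequences. First, the support of the cokernel of $\iota$ misses $Q$. So the cokernel is annihilated by a polynomial $q$ positive on $Q$, namely a sum of squares of generators of its annihilator. Second, let $H_1,\dots,H_l$ generate $\ker\iota$. Their common zero set in $Q$ is $\theta(Z)$. At each point of $Z$, the $H_j\circ\theta$ generate the ideal $(p)$ in the formal power series, and hence in the convergent ones.

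Choose $k$ such that the components of $g^kf$ lie in $A$. There are a polynomial $P_0$ and a polynomial vector $P_1$ with $\iota(P_0)=\iota(q)g^k$ and $\iota(P_1)=\iota(q)g^kf$. Since $P_0$ has no zero on $\theta(Z)$, the map
\[
F_0=\frac{P_0P_1}{P_0^2+\sum_jH_j^2}
\]
is regular on $Q$, and $F_0\circ\theta\equiv f\pmod p$ near each point of $Z$. A partition of unity now gives smooth maps $r_j$ and smooth functions $h_j$ on $Q$ with
\[
f-F_0\circ\theta=\sum_j(H_jr_j)\circ\theta,\qquad H_j\circ\theta=p\,h_j.
\]
Approximate $r_j$ in $C^1(Q)$ by polynomial maps $\tilde r_j$. Then $F=F_0+\sum H_j\tilde r_j$ has the required form, with $E=\sum h_j\cdot((\tilde r_j-r_j)\circ\theta)$.
\end{proof}

An error divisible by a high power of the Jacobian can be absorbed by a change of variables. This is the idea of Tougeron's implicit function theorem \cite{Tou}. We add a small inward push, so that the change of variables does not leave the prism.

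\begin{lemma}[Regular Folding]\label{lem:regular}
Let $f$ be a tame folding of a prism $Q$ onto $K$. There is a regular folding $F$ of $Q$ onto $K$, with $J_F<0$ on the ends, whose overlap is contained in that of $f$.
\end{lemma}

\begin{proof}
Write $J=J_f$, fix $y_0\in Q^\circ$, and let $\tau>0$ be small. Apply Lemma \ref{lem:approx} to $p=J^3$ and the map $f+\tau J^2f'\cdot(y_0-y)$, with $\|E\|_{C^1}<\tau^2$. Since $f'\adj(f')=J\cdot\mathrm{Id}$, we get
\[
F\circ\theta=f+J^2f'\cdot u,\qquad u=\tau(y_0-y)+\adj(f')E.
\]
On the other hand, Taylor's formula gives
\[
f(y+J^2\zeta)=f(y)+J^2f'\zeta+J^4R(y,\zeta)
=f(y)+J^2f'\cdot\big(\zeta+J\adj(f')R(y,\zeta)\big),
\]
where $R$ is smooth, is $O(|\zeta|^2)$, and does not depend on $\tau$. By the inverse function theorem with parameters, for small $\tau$ the equation
\[
\zeta+J\adj(f')R(y,\zeta)=u(y)
\]
has a smooth solution $\zeta(y)=\tau(y_0-y)+O(\tau^2)$ with $\|\zeta\|_{C^1}=O(\tau)$. Put $\eta(y)=y+J^2\zeta(y)$. Then
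\[
F=f\circ\eta\circ\theta^{-1}.
\]
The map $\eta$ is $C^1$-close to the identity on the convex set $Q$, so it is an orientation-preserving embedding. It maps $Q$ into $Q$, because
\[
\eta(y)=(1-\tau J^2)\,y+\tau J^2\,(y_0+O(\tau)).
\]
Hence $F(Q)\subset K$, the map $F$ inherits property (ii), and its overlap lies in that of $f$. For small $\tau$ we also have $J_F<0$ on the ends.

It remains to check (i). Let $M=\{y\in Q:J(y)\ge0\}$. Since $J\le0$ on $\partial Q$, the function $J$ vanishes on the boundary of $M$ in $\R^N$. So $\eta$ is the identity on that boundary. Extend $\eta|_M$ by the identity outside $M$. The result is a continuous self-map of $\R^N$ that is the identity off a compact set, and is therefore surjective. Thus $\eta(M)\supset M$, and (i) follows from $f(M)=K$.
\end{proof}

\section{Combining the Steps}\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{thm:body}]
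For $N=1$ an affine map will do. For $N\ge2$, Lemmas \ref{lem:chain} and \ref{lem:regular} give a regular folding of a prism onto $K$ with small overlap. We rescale the prism to $B\times[0,1]$. The polynomial map
\[
b_1=y_1,\quad b_2=(1-y_1)y_2,\quad\dots,\quad b_N=(1-y_1)\cdots(1-y_{N-1})
\]
sends $[0,1]^{N-1}$ onto $B$ and is a diffeomorphism between the interiors. Compose with it, after reflecting the cube if necessary to preserve orientation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $m\le2$ the cone is a linear image of the orthant. Let $m=N+1\ge3$. In suitable linear coordinates, $C$ is the cone over $\{1\}\times K$ for a convex body $K\subset\R^N$. Lemmas \ref{lem:chain} and \ref{lem:regular} give a folding $F=P/q$ of $B\times[0,1]$ onto $K$ with small overlap. Here $P$ and $q$ are polynomial, $q>0$ on the prism, and $J_F<0$ on the ends. For $t=(t_0,\dots,t_N)$ put
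\[
r=t_1+\dots+t_N,\qquad\ell=t_0+r,\qquad b=(t_1,\dots,t_N)/r,\qquad s=t_0/\ell.
\]
Take an integer $D$ larger than the degrees of $P$ and $q$, and define
\[
\Phi(t)=(r\ell)^D\,\big(q(b,s),\,P(b,s)\big).
\]
This is a homogeneous polynomial map of degree $2D$, and it vanishes when $r=0$. On the rest of the orthant, $(\ell,b,s)$ are coordinates ranging over $(0,\infty)\times B\times[0,1)$, and
\[
\Phi=\ell^{2D}(1-s)^Dq(b,s)\cdot\big(1,F(b,s)\big).
\]
So $\Phi$ maps the ray given by $(b,s)$ diffeomorphically onto the ray through $(1,F(b,s))$. Thus $J_\Phi$ has the sign of $J_F$, up to a global sign which we remove by exchanging $t_1$ and $t_2$. The missing end $s=1$ contains no point with $J_F\ge0$. The origin is attained at $t=0$, where $J_\Phi=0$. Hence $\Phi$ is a folding onto $C$, and its overlap is the cone over the overlap of $F$.

The two numbered statements follow, since the boundary of the orthant and $\{J_\Phi=0\}$ are null sets with null images.
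\end{proof}

\section{Bounding the Number of Preimages from Below}\label{sec:sharp}

\begin{lemma}[Boundaries Come from Facets]\label{lem:facets}
Let $\Phi:P\to C$ be an almost bijective polynomial map from a polyhedron in $\R^m$ to a proper semialgebraic cone in $\R^m$. If an irreducible polynomial $h$ vanishes on an $(m-1)$-dimensional part of $\partial C$, then the image of some facet of $P$ is a Zariski dense subset of $\{h=0\}$.
\end{lemma}

\begin{proof}
Take a smooth open piece $H$ of $\partial C$ on which $h=0$. Its preimage in $P$ maps onto $H$, and has dimension at most $m-1$ because $h\circ\Phi\not\equiv0$. By stratification and Sard's theorem, the preimage contains a piece $H'$ of Nash hypersurface that is mapped diffeomorphically into $H$. After shrinking, $H'$ lies in a facet or in $P^\circ$. In the first case we are done.

In the second case, near a general point of $H'$ there are analytic coordinates in source and target in which $C=\{z\ge0\}$ and $\Phi(y,z)=(y,z^kU(y,z))$, with $k\ge1$ and $U\neq0$. Since the image lies in $C$, the exponent $k$ is even. So two disjoint open sets are mapped diffeomorphically onto the same set, which contradicts almost bijectivity.
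\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(1) Regard the elements of $\mathcal C_{n,d}$ as forms in $x_0,\dots,x_n$, and let $\ell=\sum x_i$. For nonempty $S\subset\{0,\dots,n\}$ consider
\[
f_S=\ell^{d-2}\sum_{i,j\in S}(x_i-x_j)^2+\ell^{d-1}\sum_{i\notin S}x_i.
\]
Its only zero on the standard simplex is the barycenter of the face $S$. The Hessian along that face is positive definite, and the derivatives in directions leaving the face are positive. So a form $f$ near $f_S$ has a unique minimizer $x(f)$ on the simplex, with support $S$. The minimum is a Nash function of $f$ whose differential is evaluation at $x(f)$, and its zero set near $f_S$ is $\partial\mathcal C_{n,d}$.

Let $h_S$ be an irreducible polynomial vanishing on an open piece of this hypersurface. At general points of the piece, its differential is a nonzero multiple of evaluation at $x(f)$. Hence $h_S$ involves the coefficient of $x_i^d$ exactly when $i\in S$. We obtain $2^{n+1}-1$ distinct hypersurfaces, while the orthant has only $m$ facets. Now apply Lemma \ref{lem:facets}.

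(2) Lemma \ref{lem:facets} would give a nonconstant rational map from a plane, and hence from a line, to the curve $x^4+y^4=z^4$. This is impossible, since the curve has genus $3$.

(3) We count orderings compatible with a valuation, as in the theory of fans \cite{ABR}. Let $f=\sum c_\alpha x^\alpha$ be the polynomial of degree $d$ with indeterminate coefficients. Give $\R(c)$ the monomial valuation $\nu$ whose weights $\nu(c_\alpha)$ are linearly independent over $\mathbb Q$ and within $1/4$ of $\|\alpha\|^2$. An ordering compatible with $\nu$ is determined by the signs of the $c_\alpha$. In its real closure, the term $c_\beta x^\beta$ dominates $f$ at positive points with $\nu(x_i)$ close to $-2\beta_i$. So exactly one compatible ordering makes $f$ copositive, the one with all $c_\alpha>0$. Let $\mathsf R$ be its real closure.

Let $\Phi$ be the given map. By the Tarski--Seidenberg principle, $c=\Phi(t)$ for some $t\in\mathsf R^m$ with $t_1,\dots,t_k\ge0$. The $t_i$ are algebraically independent over $\R$, and $\R(t)$ is a finite extension of $\R(c)$. The natural valuation of $\mathsf R$ extends $\nu$, and on $\R(t)$ its value group is isomorphic to $\mathbb Z^m$.

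By the Baer--Krull theorem \cite[Section 10.1]{BCR}, twisting the signs by the $2^m$ characters $\mathbb Z^m\to\{\pm1\}$ gives distinct compatible orderings of $\R(t)$. At least $2^{m-k}$ of them keep $t_1,\dots,t_k$ positive. In each of these $f=\Phi(t)$ is copositive, so each restricts to the same ordering of $\R(c)$. They therefore give distinct embeddings $\R(t)\to\mathsf R$ over $\R(c)$, that is, distinct preimages of $c$ in the domain over $\mathsf R$.

The set of points with at least $2^{m-k}$ preimages is semialgebraic. Its extension to $\mathsf R$ contains $c$, whose coordinates are algebraically independent. So it lies in no hypersurface, and it has interior points.
\end{proof}

\section{Conclusion}

An almost bijective polynomial parametrization by an orthant can fail to exist as soon as there are two variables. It is always available after one extra inequality on the parameters, and without that inequality only an arbitrarily small share of the cone is covered a second time.

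Our construction relies on resolution of singularities and on approximation, so it gives no useful bound on the degree of $\Phi$. We also do not determine the full list of pairs $(n,d)$ for which the overlap can be removed. Explicit foldings for small cones, such as the copositive cubics in two variables or the copositive $5\times5$ matrices, would be a natural next step.

\begin{thebibliography}{99}

\bibitem{ABR} C.~Andradas, L.~Br\"ocker and J.~M.~Ruiz. \emph{Constructible Sets in Real Geometry}. Springer, 1996.

\bibitem{BKPR} M.~Bilski, K.~Kurdyka, A.~Parusi\'nski and G.~Rond. Higher order approximation of analytic sets by topologically equivalent algebraic sets. arXiv:1602.06933.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BKT} M.~Bodirsky, M.~Kummer and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

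\bibitem{CF1} A.~Carbone and J.~F.~Fernando. Surjective Nash maps between semialgebraic sets. arXiv:2306.00401.

\bibitem{CF2} A.~Carbone and J.~F.~Fernando. Applications of the Nash double of a Nash manifold with corners. arXiv:2601.18515.

\bibitem{FU} J.~F.~Fernando and C.~Ueno. On polynomial images of a closed ball. arXiv:2401.12579.

\bibitem{GRS} M.~J.~Gonz\'alez-L\'opez, T.~Recio and F.~Santos. Parametrization of semialgebraic sets. \emph{Math. Comput. Simulation} 42 (1996), 353--362.

\bibitem{Hir} H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. \emph{Ann. of Math.} 79 (1964), 109--326.

\bibitem{HN1} H.~Hong and E.~Nance. Almost bijective parametrization of copositive univariate polynomials. arXiv:2401.10866.

\bibitem{HN2} H.~Hong and E.~Nance. Almost bijective parametrization of $3\times3$ copositive matrices. arXiv:2401.06023.

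\bibitem{Sch} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.

\bibitem{Stacks} The Stacks Project Authors. \emph{The Stacks Project}. \texttt{stacks.math.columbia.edu}.

\bibitem{Tou} J.-C.~Tougeron. \emph{Id\'eaux de fonctions diff\'erentiables}. Springer, 1972.

\end{thebibliography}

\end{document}
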